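# Noisy Multi-Fidelity Optimization with Local Comparisons: A Chaining Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy black-box optimization over a hierarchical partition when cheap, biased approximations of the objective are available. Existing tree-search guarantees measure an approximation by its worst error over the whole domain. A comparison of two nearby points, however, is affected only by the *variation* of the bias between them. We propose a tournament algorithm that exploits this, and we prove a lower bound. Together they determine the minimax simple regret within a factor $O(\sqrt{\log\Lambda})$ at budget $\Lambda$, for every cost function and every profile of bias variation. In the model of Sen, Kandasamy and Shakkottai the two bounds agree up to a constant. If bias $\zeta$ costs $\zeta^{-\gamma}$ and has regularity $\kappa\in[0,1]$, the best known rate $\tilde O(\Lambda^{-1/(2+\gamma+d)})$ improves to $\Lambda^{-1/(2+\gamma+(d-\kappa\gamma)_+)}$, where $d$ is the near-optimality dimension. This rate is exact except for logarithmic factors when $d=\kappa\gamma>0$. A second algorithm is optimal up to logarithmic factors without any knowledge of the bias.

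## 1 Introduction

In hyper-parameter tuning and simulation-based design, one wants to maximize a function $f$ whose evaluations are noisy and expensive. Cheaper *fidelities* $f_z$, such as training on part of the data, trade cost for bias. Sen, Kandasamy and Shakkottai [1] brought this setting into noisy tree search. Their algorithm MFHOO uses higher fidelities deeper in the tree, and their main theorem bounds its simple regret in terms of the near-optimality dimension $d$.

Consider two nearly identical hyper-parameter settings. Sub-sampling the data harms both by nearly the same amount, so a cheap experiment can tell which is better. Two very different settings may react differently to sub-sampling, and comparing them takes an expensive experiment. A search makes many comparisons of the first kind and needs few of the second. This suggests reserving the high fidelities for comparisons near the *root* of the tree.

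The **main contributions** are the following.

***(i)*** We describe an instance by its *bias profile*, the variation of $f_z-f$ within the cells of each depth (Section 3). Every instance of [1] has one. Theorem 1 bounds the regret of a new algorithm, MFLT, by a chaining functional of the profile. With only the inputs of MFHOO, and under a weaker smoothness assumption, this already strengthens the main theorem of [1] (Corollary 1). For regular bias it improves the best known exponent (Corollary 2).

***(ii)*** Theorem 2 is a lower bound for every profile and every cost function. It matches Theorem 1 up to a constant in the model of [1], and up to $O(\sqrt{\log\Lambda})$ in general.

***(iii)*** A second algorithm, MFFS, is given no information on the bias and only upper bounds on the smoothness parameters. It is optimal within $O(\log^3\Lambda)$ for all profiles at once. It also satisfies a finer, instance-dependent guarantee (Theorem 3), which has a converse (Theorem 4).

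## 2 Related Work

Optimization over hierarchical partitions was developed for noisy evaluations in [2], and for unknown smoothness in [3, 4, 5]. Multiple fidelities were added without noise in [6] and with noise in [1]. The analysis of [1] needs the bias function. For unknown smoothness it covers one of several parallel runs, but not the point finally returned.

The closest later work is by Fiegel, Gabillon and Valko [7]. If an evaluation of cost $c$ has error $O(c^{-\alpha})$, their algorithm Kometo has regret $\tilde O(\Lambda^{-1/(d+1/\alpha)})$ with no knowledge of the parameters, and they prove a nearly matching lower bound without noise. Noise is handled by repeating evaluations. When bias $\zeta$ costs $\zeta^{-\gamma}$, the best number of repetitions gives $\tilde O(\Lambda^{-1/(2+\gamma+d)})$, so this exponent is not new here. Kometo also tolerates a global increasing transformation of each $f_z$, which we do not consider. De Montbrun and Gerchinovitz [8] give instance-dependent bounds for certified algorithms. Both works charge every near-optimal cell for an evaluation that is accurate in a global sense.

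Smooth discrepancies between fidelities are standard in Gaussian process modelling [9], and their minimax interpolation error is studied in [10]. Pairing accurate evaluations on coarse grids with cheap ones on fine grids is the multilevel idea of Heinrich [11] (see also [12]), which we borrow. Tournaments with growing numbers of repetitions go back to [13] and are related to median elimination [14]. Our budget rule uses the self-confident tuning of [15], and our grid of smoothness parameters follows the idea of [3].

## 3 Problem Setting

### 3.1 Function Evaluations

A query at a point $x\in\mathcal X$ and a fidelity $z\in[0,1]$ costs $\lambda(z)$ and returns $f_z(x)+\xi$. Given the past, $\mathbb E e^{s\xi}\le e^{s^2\sigma^2/2}$ for all real $s$, where $\sigma>0$. The cost $\lambda:[0,1]\to[1,\infty]$ is nondecreasing. For MFFS we also take it left-continuous, so that "the highest affordable fidelity" is well defined. As in [1], $|f_z-f|\le\zeta(z)$ for a nonincreasing function $\zeta$ with $\zeta(1)=0$.

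### 3.2 Definition of Regret

A policy makes queries of total cost at most $\Lambda\ge3$ and returns a point $\hat x$. Its *simple regret* is $S(\Lambda)=f^*-\mathbb Ef(\hat x)$, where $f^*=\sup f$. The *gap* of a point $x$ is $f^*-f(x)$.

### 3.3 Tree-like Partitions and Structural Assumptions

The domain is partitioned by an infinite binary tree of nonempty cells, with root $\mathcal X$ at depth $0$. A cell is *$g$-optimal* if the supremum of $f$ on it is at least $f^*-g$. Let $\mathcal N_h(g)$ be the number of $g$-optimal cells of depth $h$.

**Assumption 1.** *There are a maximizer $x^*$, a number $\nu>0$ and $\rho\in(0,1)$ such that, for each $h\ge0$, all points in the depth-$h$ cell of $x^*$ have gap at most $\nu\rho^h$.*

This is the assumption of [3]. The *strong form* used in [1] asks, for every $c\ge0$, that all points of a $c\nu\rho^h$-optimal cell of depth $h$ have gap at most $\max\{2c,c+1\}\nu\rho^h$. Our upper bounds need only Assumption 1.

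**Definition 1.** *$(C,d)$, with $d\ge 0$, is a near-optimality pair if $\mathcal N_h(2\nu\rho^h)\le C\rho^{-dh}$ for all $h\ge0$.*

Note that $C\ge1$. For $c\ge2$, passing to ancestors $s=\lceil\log(c/2)/\log(1/\rho)\rceil$ levels up (or to the root) gives
$$\mathcal N_h(c\nu\rho^h)\le 2^sC\rho^{-dh}.\tag{1}$$

**Definition 2.** *A bias profile is a family of numbers $\omega_h(z)\ge0$, nonincreasing in $h$ and in $z$, with $\omega_h(1)=0$. An instance has profile $\omega$ if*
$$|(f_z-f)(x)-(f_z-f)(x')|\le\omega_h(z)$$
*whenever $x$ and $x'$ share a cell of depth $h$.*

This adds no assumption, since $\omega_h=2\zeta$ is always a profile. The smallest profile can be much smaller. For example, in each of the four synthetic benchmarks of [1], $f_z-f$ has Lipschitz constant $O(1-z)$.

**Definition 3.** *A ladder consists of depths $0=h_0<\dots<h_J$, with $J\ge0$, and fidelities $z_1,\dots,z_J$. Its $j$-th rung is $(h_{j-1},h_j,z_j)$. Given budget shares $\Lambda_1,\dots,\Lambda_J>0$, its length is*
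$$\rho^{h_J}+\sum_{j=1}^J\left[\omega_{h_{j-1}}(z_j)+\sqrt{\frac{C\rho^{-dh_j}\lambda(z_j)}{\Lambda_j}}\right].$$
*Let $\Gamma^+(\Lambda)$ be the infimum of the length over all ladders and all shares with $\sum_j\Lambda_j\le\Lambda$. Let $\Gamma^-(\Lambda)$ be its infimum over all ladders when every $\Lambda_j$ equals $\Lambda$.*

To *cut* a ladder at a depth $k\le h_J$, delete the rungs with $h_{j-1}\ge k$ and replace each remaining $h_j$ by $\min\{h_j,k\}$.

We write $\lesssim$ and $\asymp$ for bounds whose constants depend only on $\nu,\rho,\sigma$, and on $\rho_{\max}$ where it appears. These constants never depend on $\lambda$, $\zeta$, $\omega$ or $\Lambda$. We have
$$\Lambda^{-1/2}\le\Gamma^-(\Lambda)\le\Gamma^+(\Lambda)\lesssim\sqrt{\log\Lambda}\;\Gamma^-(\Lambda).\tag{2}$$
For the last inequality, cut any longer ladder at depth $\lceil\log\Lambda/\log(1/\rho)\rceil$, which adds at most $1/\Lambda$ to its length, and then share the budget equally.

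## 4 Algorithms

Both algorithms refine a set of points. If $V$ has at most one point per cell of depth $k-1$, then $\mathrm{Split}_k(V)$ keeps each $x\in V$ and adds a point from the sibling of the depth-$k$ cell of $x$.

**When $(\nu,\rho)$ and a profile are known.** The routine $\mathrm{Knockout}(z,m)$ selects a winner from a finite set. In round $r=0,1,\dots$ it pairs up the remaining points, with at most one bye. Each paired point is queried $\lceil(3/2)^rm\rceil$ times at fidelity $z$, and the point with the higher mean advances.

Let $\epsilon_k=\nu\rho^k$ and $\alpha=\min\{1,\nu/(32\sigma)\}$. A *plan for phase $k$* is a ladder with $h_J=k$, together with positive reals $m_j$, such that
$$\sum_j\omega_{h_{j-1}}(z_j)\le\epsilon_k,\qquad \sum_j m_j^{-1/2}\le\alpha\rho^k.\tag{3}$$
In particular $m_j\ge1$. The *price* of the plan is $\sum_j|A_{h_j}|\,m_j\lambda(z_j)$, where $A_h$ is the active set of phase $h$.

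> **Algorithm 1. MFLT: Multi-Fidelity Ladder Tournament**
>
> **Inputs:** $\Lambda,\sigma,\lambda,\omega,\nu,\rho$. Pick any point $y_0$, and set $V_0=\{y_0\}$ and $G_0=0$.
>
> For $k=1,2,\dots$:
>
> 1. Set $A_k=\mathrm{Split}_k(V_{k-1})$.
> 2. Choose a plan whose price $Q_k$ is at most twice the infimum of the prices. Set $G_k=G_{k-1}+Q_k$. If $36G_k>\Lambda$, **return** $y_{k-1}$. Otherwise the phase is *played*, with $t_k=\sqrt{\Lambda/(36G_k)}\ge1$.
> 3. Set $W_J=A_k$. For $j=J,\dots,1$, run $\mathrm{Knockout}(z_j,t_km_j)$ on the points of $W_j$ in each cell of depth $h_{j-1}$, and let $W_{j-1}$ be the set of winners. Let $y_k$ be the single point of $W_0$.
> 4. For each $j\ge1$, query each $x\in W_j$ afresh $\lceil t_km_j\rceil$ times at fidelity $z_j$, with mean $\bar Y_j(x)$.
> 5. For $x\in A_k$, let $x^j$ be the point of $W_j$ in the depth-$h_j$ cell of $x$. Set
> $$\hat\Delta(x)=\sum_{j=1}^J\big[\bar Y_j(x^{j-1})-\bar Y_j(x^j)\big],\qquad V_k=\{x\in A_k:\hat\Delta(x)\le3\epsilon_k\}.$$

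MFLT does not use $C$ or $d$. With $\omega_h=2\zeta$, its inputs are exactly those of MFHOO.

**When the profile and $\rho$ are not known.** Now we are given only $\nu$ and a bound $\rho_{\max}\in[\rho,1)$. Any upper bound on $\nu$ will do. Increasing $\nu$ preserves Assumption 1 and, by (1), changes $C$ but not $d$.

Let $H=\lceil\log\Lambda/\log(1/\rho_{\max})\rceil$. Fix one point in each cell of depth $H$ and use only these points. A cell is a *fork* of a set $A$ if both of its children meet $A$. The *leader* of a cell that meets $A$ is the leftmost point of $A$ in it, in the order of the tree.

The routine $\mathrm{Score}(A,\epsilon,B)$ sets $m=\lceil128H\sigma^2\epsilon^{-2}\log\Lambda\rceil$ and proceeds as follows.

- For each depth $h$ at which $A$ has $F_h\ge1$ forks, it picks the highest fidelity $z$ with $2F_hm\lambda(z)\le B$. If some depth has no such fidelity, the call *fails* and makes no query.
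- At each fork it queries the leaders of the two children $m$ times each, at the fidelity picked for that depth. It records the right mean minus the left mean.
- The score $\psi(x)$ is the sum of the recorded values over the forks whose right child contains $x$.

> **Algorithm 2. MFFS: Multi-Fidelity Fork Search**
>
> **Inputs:** $\Lambda,\sigma,\lambda,\nu,\rho_{\max}$.
>
> 1. For $i=1,\dots,H$, start a run with $\rho_i=\Lambda^{-1/i}$ and a singleton $V_0$. For $k=1,\dots,i$, call $\mathrm{Score}\big(\mathrm{Split}_k(V_{k-1}),\,\nu\rho_i^k,\,\Lambda/(2H^3)\big)$. Record a top scorer as a *candidate*, and let $V_k$ be the set of points within $2\nu\rho_i^k$ of the top score. A failed call ends the run.
> 2. Let $P_0$ be the set of candidates, or any singleton if there are none. For $r=1,\dots,H$, set $\delta_r=\nu\rho_{\max}^r$ and call $\mathrm{Score}\big(P_{r-1},\,\delta_r,\,\Lambda/(2H^2)\big)$. Let $P_r$ be the set of points within $\delta_r$ of the top score. Stop if a call fails.
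> 3. **Return** any remaining point.

A call costs at most $HB$. Step 1 makes at most $H^2$ calls and Step 2 at most $H$, so MFFS respects the budget.

## 5 Theoretical Results

**Theorem 1.** *Suppose Assumption 1 holds and the instance has profile $\omega$. Then MFLT respects the budget and, for every near-optimality pair $(C,d)$,*
$$S(\Lambda)\lesssim\Gamma^+(\Lambda).$$

**Theorem 2.** *Take the dyadic partition of $[0,1)$. Let $\rho^{-d}\le2$ and $C\ge2^{1+\lceil\log4/\log(1/\rho)\rceil}$. There is $c=c(\nu,\rho,\sigma,C,d)>0$ with the following property. For every cost function, profile $\omega$, budget and policy, there is an instance with Gaussian noise on which*
$$S(\Lambda)\ge c\,\Gamma^-(\Lambda).$$
*The instance has a unique maximizer, satisfies the strong form of Assumption 1, and has near-optimality pair $(C,d)$, profile $\omega$ and $|f_z-f|\le\omega_0(z)/2$.*

The condition $\rho^{-d}\le2$ loses nothing, because there are only $2^h$ cells of depth $h$. By (2), the two theorems differ by a factor $O(\sqrt{\log\Lambda})$ at most. In the model of [1] they match.

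**Corollary 1.** *If $\omega_h=2\zeta$ for all $h$, then*
$$\Gamma^-(\Lambda)\asymp\Gamma^+(\Lambda)\asymp\min\left\{1,\ \inf_z\Big[\zeta(z)+\big(C\lambda(z)/\Lambda\big)^{\frac1{d+2}}\Big]\right\}.$$
*For the parameters of Theorem 2, this is therefore the order of the minimax regret, for every $\zeta$ and $\lambda$.*

**Comparison with MFHOO [1].** Let $\bar z_h=\zeta^{-1}(\nu\rho^h)$, and let $n$ be the largest integer with $\sum_{h=1}^n\lambda(\bar z_h)\le\Lambda$. Theorem 1 of [1] gives $S(\Lambda)=O((C\log n/n)^{1/(d+2)})$. The fidelity $z=\bar z_{\lceil n/2\rceil}$ has $\lambda(z)\le2\Lambda/n$ and $\zeta(z)\le\nu\rho^{n/2}$. So MFLT always has $S(\Lambda)\lesssim(C/n)^{1/(d+2)}$, without the logarithm.

The gain is often much larger. If $\lambda(\bar z_h)=O(h)$, the bound in [1] is $(\log\Lambda/\sqrt\Lambda)^{1/(d+2)}$, whereas Corollary 1 gives $(\log\Lambda/\Lambda)^{1/(d+2)}$.

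Corollary 1 also shows that no further improvement is possible in terms of $(C,d,\zeta,\lambda)$ alone. The profile allows us to go further.

**Illustrative Example.** Suppose that training on $N$ samples costs $N$ and has bias $b(x)N^{-1/\gamma}$. Suppose also that cells of depth $h$ have diameter of order $\rho^h$, and that $b$ is Hölder with exponent $\kappa$. Up to constants, this is the following condition.

**Condition 1.** *For some $\gamma>0$ and $\kappa\in[0,1]$, we have $\zeta(z)=1-z$, $\lambda(z)=(1-z)^{-\gamma}$ and $\omega_h(z)=2(1-z)\rho^{\kappa h}$.*

**Corollary 2.** *Under Condition 1, let $p=2+\gamma+(d-\kappa\gamma)_+$, and let constants depend also on $C,d,\gamma,\kappa$. Unless $d=\kappa\gamma>0$,*
$$\Gamma^-(\Lambda)\asymp\Gamma^+(\Lambda)\asymp\Lambda^{-1/p}.$$
*If $d=\kappa\gamma>0$, then $\Lambda^{-1/p}\log\Lambda\lesssim\Gamma^-(\Lambda)\le\Gamma^+(\Lambda)\lesssim\Lambda^{-1/p}(\log\Lambda)^{1+1/p}$.*

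Under Condition 1 we have $n=O(\log\Lambda)$, so the bound of [1] decays only logarithmically. The bound obtained from [7] is $\tilde O(\Lambda^{-1/(2+\gamma+d)})$. Corollary 2 is polynomially better whenever $d>0$ and $\kappa>0$. For $\kappa=1$ and $d>\gamma$ the rate is $\Lambda^{-1/(d+2)}$, as if unbiased evaluations had unit cost. For instance, with $\gamma=2$ and $d=3$, the rate $\Lambda^{-1/7}$ becomes $\Lambda^{-1/5}$.

We turn to MFFS. Its guarantee counts only the places where the near-optimal set of $f$ branches. Let $g_k=4\nu\rho^{k-1}$. For $h<k$, let $M_{k,h}$ be the number of depth-$h$ cells whose children are both $g_k$-optimal, and let $M_{k,k}=\mathcal N_k(g_k)\ge1$. Define
$$R_k=\max_{h\le k:\ M_{k,h}\ge1}\ \inf_z\left[\omega_h(z)+\sqrt{M_{k,h}\lambda(z)/\Lambda}\right].$$

**Theorem 3.** *Suppose Assumption 1 holds with $\rho\le\rho_{\max}$, and let $\omega$ be any profile of the instance. There is $c_0=c_0(\nu,\rho,\rho_{\max},\sigma)\ge1$ such that MFFS has $S(\Lambda)\lesssim\rho^K$ whenever*
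$$R_k\le\frac{\rho^k}{c_0\log^3\Lambda}\qquad\text{for all }0\le k\le K.\tag{4}$$
*In particular, $S(\Lambda)\lesssim\Gamma^-(\Lambda)\log^3\Lambda$ for every near-optimality pair.*

Unlike Theorem 2 of [1], this bounds the regret of the returned point, and the algorithm does not need $\zeta$. Up to the logarithms, a condition like (4) is also necessary in a neighbourhood of each smooth function.

**Theorem 4.** *Suppose $f$ varies by at most $\nu\rho^h$ on every cell of depth $h$, for all $h$. Fix a profile $\omega$. There is $c_1=c_1(\nu,\rho,\sigma)$ such that, if $R_k\ge c_1\rho^k$, then every policy has $S(\Lambda)\ge g_k/4$ on some instance with Gaussian noise, profile $\omega$ and objective $f+3g_k\mathbf 1_U$. Here $U$ is a cell of depth at most $k+1$.*

The instance-dependent bound gives a polynomial gain even for a single smooth peak. There $d=0$, and the rate obtained from [7] is $\tilde O(\Lambda^{-1/(2+\gamma)})$.

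**Corollary 3.** *Partition $[0,1)^D$ by halving the coordinates in turn. Suppose that $f^*-f(x)$ lies between two positive multiples of $\|x-x^*\|^2$, that $f_z-f$ has Lipschitz constant $O(1-z)$, and that $\lambda(z)=(1-z)^{-\gamma}$. Run MFFS with $\rho_{\max}\ge2^{-2/D}$ and with a $\nu$ that is valid for $\rho=2^{-2/D}$. If $x^*$ lies outside a fixed Lebesgue null set, then*
$$S(\Lambda)=\tilde O\big(\Lambda^{-1/(2+\gamma/2)}\big),$$
*with a constant that depends on the instance.*

## 6 Conclusion

The difficulty of noisy multi-fidelity tree search is governed by how the bias varies within cells. We have determined the minimax regret up to a constant in the model of [1], and under Condition 1 away from the line $d=\kappa\gamma>0$. In general a factor of at most $O(\sqrt{\log\Lambda})$ remains between our bounds, and we do not know whether $\Gamma^-$ is always attainable. We have not optimized the logarithms in Theorem 3, and we have not tested the algorithms empirically.

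## Appendix A: Regret Guarantees when a Profile is Known

The analysis of MFLT has three steps.

**(i)** We bound the cost and the error of one phase.

**(ii)** We bound the expected size of the active sets, and from it the probability of losing the optimal cell early.

**(iii)** We show that losing the optimal cell in phase $k$ causes regret only of order $\epsilon_k$.

Write $\|X\|_4=(\mathbb EX^4)^{1/4}$.

**Lemma 1.** *On $n$ points and with $m\ge1$, $\mathrm{Knockout}(z,m)$ makes at most $16nm$ queries. If $X$ is the largest $f_z$-value among the points minus that of the winner, then $\|X\|_4\le16\sigma/\sqrt m$.*

*Proof.* Round $r$ is played only if $n/2^r>1$, and then it has $\lceil n/2^r\rceil\le2n/2^r$ players. The number of queries is thus at most $\sum_r4nm(3/4)^r=16nm$.

In round $r$, the best remaining $f_z$-value drops by at most the absolute noise in the match of the best player. That noise is conditionally sub-Gaussian with parameter $s_r=\sigma\sqrt{2(2/3)^r/m}$. Integrating the tail bound $2e^{-t^2/(2s_r^2)}$ shows that its $L^4$ norm is at most $2s_r$. Finally, $\sum_r2s_r\le16\sigma/\sqrt m$. ∎

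**Lemma 2.** *MFLT terminates and spends at most $\Lambda$.*

*Proof.* It terminates because $Q_k\ge1$. For $h\le k$, every depth-$h$ cell that meets $A_k$ also meets $A_h$. Hence $|W_j|\le|A_{h_j}|$. By Lemma 1, Steps 3 and 4 together cost at most
$$18t_kQ_k=3\sqrt\Lambda\,Q_k/\sqrt{G_k}\le6\sqrt\Lambda\big(\sqrt{G_k}-\sqrt{G_{k-1}}\big).$$
The sum over the played phases telescopes, and the last played phase has $G_k\le\Lambda/36$. ∎

Let $\ell_k=\max_{A_k}f-f(y_k)$ if phase $k$ is played. Let $\ell_k=0$ otherwise, and let $\ell_0=0$.

**Lemma 3.** *Condition on the history up to Step 2 of a played phase $k$. Then:*

*(a) $\ell_k\le\epsilon_k+X_k$ for some $X_k\ge0$ with $\|X_k\|_4\le\epsilon_k/2$.*

*(b) For each $x\in A_k$ there is a variable $\xi_x$ with $|\hat\Delta(x)-\xi_x-(f(y_k)-f(x))|\le\epsilon_k$. Each of the events $\xi_x>\epsilon_k$ and $\xi_x<-\epsilon_k$ has probability at most $e^{-256t_k}$.*

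*Proof.* (a) Consider the group that contains the $f$-best point of $W_j$. It lies in one cell of depth $h_{j-1}$. By Lemma 1, $\max_{W_j}f-\max_{W_{j-1}}f$ is at most $\omega_{h_{j-1}}(z_j)$ plus a nonnegative variable of $L^4$ norm at most $16\sigma/\sqrt{m_j}$. Sum over $j$ and use (3).

(b) The points $x^{j-1}$ and $x^j$ share a cell of depth $h_{j-1}$. So $f_{z_j}(x^{j-1})-f_{z_j}(x^j)$ is within $\omega_{h_{j-1}}(z_j)$ of $f(x^{j-1})-f(x^j)$. The latter differences sum to $f(y_k)-f(x)$, and the errors sum to at most $\epsilon_k$. Let $\xi_x$ be the noise in $\hat\Delta(x)$. Given Step 3, it is sub-Gaussian with variance proxy at most $2\sigma^2\sum_j(t_km_j)^{-1}\le\epsilon_k^2/(512t_k)$. ∎

Let $E_k$ be the event that $A_k$ is formed and meets the depth-$k$ cell of $x^*$. These events decrease in $k$, and $E_1$ is certain. Each $E_k$ is determined before the queries of phase $k$.

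**Lemma 4.** *$n_k:=\mathbb E[|A_k|\mathbf 1_{E_k}]\lesssim C\rho^{-dk}$.*

*Proof.* Suppose that $E_k$ holds and phase $k$ is played. Then $f(y_k)\ge f^*-2\epsilon_k-X_k$. A point $x\in A_k$ with gap above $8\epsilon_k$ therefore has $\hat\Delta(x)>5\epsilon_k-X_k+\xi_x$. It survives only if $X_k>\epsilon_k$ or $\xi_x<-\epsilon_k$. This has conditional probability at most $1/16+e^{-256}\le1/4$.

At most $\mathcal N_k(8\epsilon_k)$ points of $A_k$ have gap at most $8\epsilon_k$. Since $|A_{k+1}|=2|V_k|$, we obtain $n_{k+1}\le2\mathcal N_k(8\epsilon_k)+n_k/2$. Now use $n_1=2$ and (1). ∎

Fix a ladder and shares with $\sum_j\Lambda_j\le\Lambda$, of finite length $\Gamma$. Let $K$ be the largest integer with $\min\{1,\nu\}\rho^K\ge\Gamma$. Then $\rho^K\lesssim\Gamma$ and $K\le h_J$.

**Lemma 5.** *For $1\le k\le K$, $\mathbb P(E_{k+1}^c)\lesssim\rho^{2(K-k)}$.*

*Proof.* Let $\eta_j=\sqrt{C\rho^{-dh_j}\lambda(z_j)/\Lambda_j}$, computed on the uncut ladder. Cut the ladder at depth $k$ and set $m_j=(\alpha\rho^{k-K}\eta_j)^{-2}$. This is a plan for phase $k$, because its total bias is at most $\Gamma\le\epsilon_k$ and $\sum_j\eta_j\le\Gamma\le\rho^K$. By Lemma 4,
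$$\mathbb E[Q_k\mathbf 1_{E_k}]\le2\sum_jn_{\min\{h_j,k\}}\,m_j\lambda(z_j)\lesssim\rho^{2(K-k)}\sum_j\Lambda_j\le\rho^{2(K-k)}\Lambda.$$
Summing over the phases up to $k$ gives $\mathbb E[G_k\mathbf 1_{E_k}]\lesssim\rho^{2(K-k)}\Lambda$.

We claim that on $E_k$, the conditional probability of $E_{k+1}^c$ is at most $36G_k/\Lambda$. This is trivial if the phase is not played. If it is played, the active point $x$ in the optimal cell has $f(y_k)-f(x)\le\epsilon_k$. It is discarded only if $\xi_x>\epsilon_k$, which has probability at most $e^{-256t_k}\le t_k^{-2}=36G_k/\Lambda$. If it is kept, then $E_{k+1}$ holds. This proves the claim.

Hence $\mathbb P(E_k\setminus E_{k+1})\lesssim\rho^{2(K-k)}$, and a geometric sum finishes the proof. ∎

*Proof of Theorem 1.* By Lemma 2 it suffices to show $S(\Lambda)\lesssim\rho^K$. Every gap is at most $\nu$, so we may assume $K\ge1$.

Let $T$ be the largest $k\in\{0,\dots,K\}$ for which $E_{k+1}$ holds. Then $y_T$ is defined and has gap at most $\epsilon_T+\ell_T$. Since $\hat\Delta(y_k)=0$, each $y_k$ belongs to $A_{k+1}$. So $f(y_{k+1})\ge f(y_k)-\ell_{k+1}$ whenever phase $k+1$ is played. It follows that
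$$f^*-f(\hat x)\le\sum_{k\ge0}(\epsilon_k+\ell_k)\mathbf 1\{T\le k\}.$$
Lemma 3 gives $\|\epsilon_k+\ell_k\|_4\le3\epsilon_k$. For $k<K$, Lemma 5 gives $\mathbb P(T\le k)=\mathbb P(E_{k+2}^c)\lesssim\rho^{2(K-k)}$. By Hölder's inequality,
$$S(\Lambda)\lesssim\sum_{k<K}\rho^k\rho^{3(K-k)/2}+\sum_{k\ge K}\rho^k\lesssim\rho^K.\qquad∎$$

## Appendix B: Lower Bounds

We start with a standard change of measure.

**Lemma 6.** *Let $\theta$ be uniform on a finite set. Consider models with $N(0,\sigma^2)$ noise and means $f^\theta_z$, a function $f^0$, and sets $U_\theta\subset\mathcal X$. Suppose that, for all $x$ and $z$,*
$$\mathbb E_\theta\big(f_z^\theta(x)-f^0(x)\big)^2\le\frac{\sigma^2\lambda(z)}{4\Lambda},\qquad \mathbb E_\theta\mathbf 1\{x\in U_\theta\}\le\frac12.$$
*Then for every policy there is a $\theta$ such that, in model $\theta$, $\hat x\notin U_\theta$ with probability at least $1/4$.*

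*Proof.* Let $\mathbb P_\theta$ be the law of the interaction in model $\theta$. Let $\mathbb P_0$ be its law when every fidelity has mean $f^0$. By the chain rule, writing $Z_t$ for the fidelity of query $t$,
$$\mathbb E_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\mathbb E_0\sum_t\frac{\lambda(Z_t)}{8\Lambda}\le\frac18.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. The average of $\mathbb P_0(\hat x\notin U_\theta)$ is at least $1/2$. ∎

The hard instances contain a staircase that climbs along a hidden path of the tree. Each fidelity conceals the lower steps, and the steps it reveals lie in cells too small to find. The step heights come from viewing $\Gamma^-$ as a shortest-path distance.

**Lemma 7.** *There are $L\ge1$ and a nondecreasing sequence $u$, with $u(0)=0$ and $u(L-1)<u(L)=u(L+1)=\cdots$, such that the following hold with positive constants $c_2,c_3$ depending only on $\rho,C,d$.*

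*(a) $u(L)\ge c_2\Gamma^-(\Lambda)$, and $u(L)-u(h)\le\rho^h$ for all $h$.*

*(b) Let $\tau_z=\min_{0\le h\le L}[u(h)+\omega_h(z)]$ and $v_z(h)=(u(h)-\tau_z)_+$. Then, for all $z$,*
$$\sum_{h=1}^L\rho^{dh}v_z(h)^2\le c_3\lambda(z)/\Lambda.$$

*Proof.* Put $s_h(z)=\sqrt{C\rho^{-dh}\lambda(z)/\Lambda}$. Define $\phi(h)$ like $\Gamma^-(\Lambda)$, but with ladders that start at $h_0=h$. Then $\phi(0)=\Gamma^-(\Lambda)>0$, and
$$0\le\phi(h)\le\rho^h,\qquad\phi(h)-\phi(h')\le\omega_h(z)+s_{h'}(z)\quad\text{for }h<h'.\tag{5}$$
Moreover $\phi$ is nonincreasing. Indeed, moving the start of a ladder from $h$ to $h+1$, and deleting the first rung if $h_1=h+1$, does not increase its length.

If $d=0$, then $s_h$ does not depend on $h$. Letting $h'\to\infty$ in (5) gives $\phi(0)\le\omega_0(z)+s_1(z)$. So we may take $L=1$ and $u(1)=\phi(0)$.

Now let $d>0$ and $q=\rho^{-d/4}>1$. Put $a_h=\phi(h-1)-\phi(h)\ge0$, and choose $L_0$ with $\sum_{h=1}^{L_0}a_h\ge\phi(0)/2$. Call $h\le L_0$ *kept* if $a_l\le q^{l-h}a_h$ for all $l\in[h,L_0]$. For any $h\le L_0$, a maximizer $l$ of $a_lq^{-l}$ over $[h,L_0]$ is kept, and $a_h\le q^{h-l}a_l$. Hence
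$$\sum_{h=1}^{L_0}a_h\le\frac q{q-1}\sum_{l\text{ kept}}a_l.$$
Let $w_h=a_h$ if $h$ is kept, and $w_h=0$ otherwise. Let $u(h)=\sum_{l=1}^hw_l$, and let $L$ be the last index with $w_L>0$. Since $u(h')-u(h)\le\phi(h)-\phi(h')$ for $h<h'$, part (a) follows.

For (b), fix $z$ and let $l$ attain the minimum that defines $\tau_z$. For $h\le l$ we have $v_z(h)=0$. For $h>l$, (5) gives $u(h)-u(l)-\omega_l(z)\le s_h(z)$. So $v_z(h)\le s_h(z)$ for all $h$.

We may assume that $v_z$ is not identically zero. Let $i$ be the first index with $v_z(i)>0$, and let $i'$ be the first index after $i$ with $w_{i'}>0$. Then $w_{i'}\le v_z(i')\le s_{i'}(z)$. Since $i'$ is kept, $w_h\le q^{h-i'}w_{i'}$ for all $h\ge i'$. Therefore
$$v_z(h)\le\mathbf 1\{h\ge i\}\,s_i(z)+\mathbf 1\{h\ge i'\}\,\frac q{q-1}\,q^{h-i'}s_{i'}(z),$$
where the second term is absent if $i'$ does not exist. Since $\rho^{dh}=q^{-4h}$,
$$\sum_h\rho^{dh}v_z(h)^2\le\frac{2C\lambda(z)}\Lambda\left[\sum_{r\ge0}q^{-4r}+\frac{q^2}{(q-1)^2}\sum_{r\ge0}q^{-2r}\right].\qquad∎$$

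*Proof of Theorem 2.* Take $L,u,\tau_z,v_z$ from Lemma 7. Let $b_0=0$ and $b_h=\max\{1,\lceil hd\log_2(1/\rho)\rceil\}$ for $1\le h\le L$. The increments of $b$ are $0$ or $1$, we have $b_1=1$, and $\rho^{-dh}\le2^{b_h}\le2\rho^{-dh}$.

Call a position $h\le L$ *free* if $b_h>b_{h-1}$. Let $\Theta$ be the finite set of points whose binary digits vanish outside the free positions. Write $x\wedge\theta\in\{0,1,\dots,\infty\}$ for the number of common leading digits, and let $e(x)=\max_{\theta\in\Theta}x\wedge\theta$. For $\theta\in\Theta$ and $0<\beta\le\min\{1,\nu\}/2$, define
$$f^0(x)=-\tfrac\nu2\rho^{e(x)},\qquad f^\theta(x)=f^0(x)+\beta u(x\wedge\theta),\qquad f_z^\theta(x)=f^0(x)+\beta v_z(x\wedge\theta).$$

**(i) Smoothness.** The function $f^0$ vanishes exactly on $\Theta$, and $u(L-1)<u(L)$. So $\theta$ is the unique maximizer of $f^\theta$, with value $\beta u(L)$. On a cell of depth $h$, each of the two terms of $f^\theta$ varies by at most $\nu\rho^h/2$. This implies the strong form of Assumption 1.

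**(ii) Near-optimality.** The gap of $x$ is at least $\frac\nu2\rho^{e(x)}$. So a $2\nu\rho^h$-optimal cell of depth $h$ contains a point with $e(x)\ge h-s$, where $s=\lceil\log4/\log(1/\rho)\rceil$. Its ancestor of depth $(h-s)_+$ therefore meets $\Theta$. There are at most $2\rho^{-dh}$ such ancestors, so $\mathcal N_h(2\nu\rho^h)\le2^{s+1}\rho^{-dh}\le C\rho^{-dh}$.

**(iii) Bias.** We have $f^\theta(x)-f_z^\theta(x)=\beta\min\{u(x\wedge\theta),\tau_z\}$, which lies in $[0,\omega_0(z)/2]$. This function is constant on a cell of depth $h$ unless the cell contains $\theta$ and $h<L$. In that case it varies by at most $(\tau_z-u(h))_+\le\omega_h(z)$.

**(iv) Information.** For uniform $\theta$, fixed $x$ and $h\le L$, the probability that $x\wedge\theta\ge h$ is at most $2^{-b_h}\le\rho^{dh}$. Also $v_z(0)=0$, and $v_z$ is constant from $L$ on. Lemma 7(b) thus gives
$$\mathbb E_\theta\big(f_z^\theta(x)-f^0(x)\big)^2\le\beta^2c_3\lambda(z)/\Lambda.$$
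Choose $\beta$ so that also $\beta^2c_3\le\sigma^2/4$. Let $U_\theta$ be the depth-one cell of $\theta$. The first digit is free, so Lemma 6 applies. Every point outside $U_\theta$ has gap at least $\beta u(L)$. Hence $S(\Lambda)\ge\beta c_2\Gamma^-(\Lambda)/4$ for some $\theta$. ∎

*Proof of Theorem 4.* Let $h$ attain the maximum in $R_k$, and put $M=M_{k,h}$. Let $U$ be uniform among the $2M$ children of the cells counted by $M$. Each such child is $2g_k$-optimal. For $h<k$ this holds by definition, and for $h=k$ it follows from the bound on the variation of $f$. So under $f^U=f+3g_k\mathbf 1_U$, every point outside $U$ has gap at least $g_k$.

Set $f_z^U=f$ if $\omega_h(z)\ge3g_k$, and $f_z^U=f^U$ otherwise. The bias is constant on cells deeper than $h$, so this instance has profile $\omega$.

Take $c_1\ge24\nu/\rho$, so that $3g_k\le c_1\rho^k/2$. If $\omega_h(z)<3g_k$, then $R_k\ge c_1\rho^k$ forces $\lambda(z)/\Lambda\ge c_1^2\rho^{2k}/(4M)$. For such $z$ and large enough $c_1$,
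$$\mathbb E_U\big(f_z^U(x)-f(x)\big)^2\le\frac{9g_k^2}{2M}\le\frac{\sigma^2\lambda(z)}{4\Lambda}.$$
For the other fidelities the left side is zero. Apply Lemma 6 with $f^0=f$. ∎

## Appendix C: Regret Guarantees with Unknown Bias and Smoothness

Call an execution of $\mathrm{Score}(A,\epsilon,B)$ *accurate* if it does not fail and
$$|\psi(x)-\psi(x')-f(x)+f(x')|\le\epsilon\qquad\text{for all }x,x'\in A.$$
Let $\mathcal E$ be the event that, in every call that does not fail, the noise in every score is at most $\epsilon/4$ in absolute value.

**Lemma 8.** *We have $\mathbb P(\mathcal E^c)\le1/\Lambda$. If (4) holds with $c_0$ large enough, then on $\mathcal E$ a call is accurate provided that, for some $0\le k\le K$,*
$$\epsilon\ge\nu\rho^{k+1}\qquad\text{and}\qquad F_h/B\le2H^4M_{k,\min\{h,k\}}/\Lambda\ \text{ for all }h.\tag{6}$$

*Proof.* Given the past, the noise in a score has variance proxy at most $2H\sigma^2/m$. It exceeds $\epsilon/4$ in absolute value with probability at most $2\Lambda^{-2}$. A call has $|A|-1$ noisy scores and $|A|-1$ forks, and each fork costs at least $2$. So all calls together have at most $\Lambda/2$ noisy scores. Summing the conditional probabilities gives the first claim.

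Now assume (6), and let $F_h\ge1$. Then $M=M_{k,\min\{h,k\}}\ge1$. By (4) and the monotonicity of $\omega$ in the depth, some $z$ satisfies
$$\omega_h(z)+\sqrt{M\lambda(z)/\Lambda}\le\frac{2\rho^k}{c_0\log^3\Lambda}.$$
We have $H\lesssim\log\Lambda$ and $m\lesssim\rho^{-2k}\log^2\Lambda$. Therefore
$$2F_hm\lambda(z)/B\le4H^4mM\lambda(z)/\Lambda\lesssim c_0^{-2}.$$
For large $c_0$, the fidelity $z$ is thus affordable and $\omega_h(z)\le\epsilon/(4H)$. So the call does not fail, and the fidelity it picks at depth $h$ obeys the same bound on $\omega_h$.

Along the path from the root to $x$, the leader changes only on entering the right child of a fork, and at depth $H$ the leader is $x$. Without bias and noise, $\psi(x)$ would therefore telescope to $f(x)-f(x_0)$, where $x_0$ is the leader of the root. Bias and noise each contribute at most $\epsilon/4$ to a score, so the call is accurate. ∎

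*Proof of Theorem 3.* Assume (4). Since $R_K\ge\Lambda^{-1/2}$, we have $\rho^K\ge\Lambda^{-1/2}$. So $\mathcal E^c$ contributes at most $\nu/\Lambda\lesssim\rho^K$ to the regret. The case $K=0$ is trivial. Assume $K\ge1$ and work on $\mathcal E$.

**(i) One candidate is good.** Consider run $i=\lceil\log\Lambda/\log(1/\rho)\rceil$. Then $K\le i\le H$. Since $\rho^i\le\rho_i^i\le\rho^{i-1}$, we have $\rho^k\le\rho_i^k\le\rho^{k-1}$ for all $k\le i$.

We show by induction on $k\le K$ that $V_k$ meets the depth-$k$ cell of $x^*$, and that all its points have gap at most $g_k$. This is clear for $k=0$. Suppose it holds for some $k<K$. Then $\mathrm{Split}_{k+1}(V_k)$ has at most $M_{k,h}$ forks at each depth $h\le k$, and none deeper. By Lemma 8 the call is accurate, with $\epsilon=\nu\rho_i^{k+1}$.

The active point in the optimal cell has gap at most $\epsilon$. Its score is therefore within $2\epsilon$ of the top, and it survives. Comparing with this point shows that every survivor has gap at most $4\epsilon\le g_{k+1}$, and that a top scorer has gap at most $2\epsilon$. This completes the induction. It also shows that the best candidate $x^\circ$ has gap at most $g_K/2$.

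**(ii) The selection is good.** Put $\delta_0=\nu$, and let $r^*$ be the largest $r$ with $\rho_{\max}^r\ge\rho^K$. Then $r^*<H$. We show by induction on $r\le r^*$ that $x^\circ\in P_r$, and that all gaps in $P_r$ are at most $g_K/2+2\delta_r$. This is clear for $r=0$.

For $r\ge1$, let $k\ge0$ be the least integer with $\nu\rho^k\le\delta_{r-1}$. Then $k\le K$, $\delta_{r-1}\le\nu\rho^{k-1}$ and $\delta_r\ge\nu\rho^{k+1}$. All gaps in $P_{r-1}$ are therefore at most $g_k$. So if $P_{r-1}$ has a fork at depth $h$, then $M_{k,\min\{h,k\}}\ge1$. Since $F_h\le|P_0|\le H^2$, condition (6) holds and the call is accurate. Hence $x^\circ$ survives, and every survivor has value at least $f(x^\circ)-2\delta_r$.

Later rounds only remove points, and they always keep a top scorer. The output thus has gap at most $g_K/2+2\delta_{r^*}\lesssim\rho^K$.

**(iii) Comparison with $\Gamma^-$.** Fix a ladder with length $\Gamma$ when all shares equal $\Lambda$. By (1), $M_{k,h}\le\mathcal N_h(g_h)\lesssim C\rho^{-dh}$. Let $h\le k<h_J$, and use the fidelity $z_j$ of the rung with $h_{j-1}\le h<h_j$. This gives $R_k\le c'\Gamma$ for a constant $c'\ge2$.

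Let $K$ be the largest integer with $\rho^K\ge c_0c'\Gamma\log^3\Lambda$. If $K<0$, the claimed bound is trivial. Otherwise $K<h_J$, because $\Gamma\ge\rho^{h_J}$. So (4) holds, and $S(\Lambda)\lesssim\rho^K\lesssim\Gamma\log^3\Lambda$. ∎

## Appendix D: Proofs of the Corollaries

*Proof of Corollary 1.* Let $\delta(z)=(C\lambda(z)/\Lambda)^{1/(d+2)}$. The empty ladder has length $1$. Any other ladder, with last depth $h$ and last fidelity $z$, has length at least
$$\rho^h+2\zeta(z)+\rho^{-dh/2}\delta(z)^{1+d/2}\ge\zeta(z)+\delta(z).$$
Conversely, fix $z$. If $\delta(z)>\rho$, use the empty ladder. Otherwise use one rung with fidelity $z$, ending at the largest $h$ with $\rho^h\ge\delta(z)$. Its length is at most $2\zeta(z)+(1+1/\rho)\delta(z)$. ∎

*Proof of Corollary 2.* The case $d=\kappa=0$ follows from Corollary 1. In the other cases let $\mu=d-\kappa\gamma$. We may assume that $\Lambda$ is large.

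**Upper bounds.** Let $\epsilon=\Lambda^{-1/p}$ if $\mu\ne0$, and $\epsilon=(\log\Lambda/\Lambda)^{1/p}$ if $\mu=0$. Let $J$ be the largest integer with $\rho^J\ge\epsilon$. Given tolerances $\eta_j\le\epsilon$ and a small constant $c>0$, take
$$h_j=j,\qquad1-z_j=\eta_j\rho^{-\kappa j}\le1,\qquad\Lambda_j=c\,\rho^{-\mu j}\eta_j^{-2-\gamma}.$$
The length of this ladder is $\lesssim\epsilon+\sum_j\eta_j$. Put $a=|\mu|/(4+2\gamma)$.

- If $\mu<0$, take $\eta_j=\epsilon\rho^{aj}$. Then $\Lambda_j=c\Lambda\rho^{|\mu|j/2}$.
- If $\mu>0$, take $\eta_j=\epsilon\rho^{a(J-j)}$. Then $\Lambda_j\le c\Lambda\rho^{\mu(J-j)/2}$.
- If $\mu=0$, take $\eta_j=\epsilon$. Then $\Lambda_j=c\Lambda/\log\Lambda$, and $J\lesssim\log\Lambda$.

In each case $\sum_j\Lambda_j\le\Lambda$ for small $c$. The length is $\lesssim\epsilon$ in the first two cases and $\lesssim\epsilon\log\Lambda$ in the third.

**Lower bounds.** The empty ladder has length $1$, so consider a ladder with $J\ge1$. Apply the inequality $X+Y\ge X^{\gamma/(2+\gamma)}Y^{2/(2+\gamma)}$ to the two terms of a rung from depth $h$ to depth $h'$. Whatever its fidelity, the rung contributes at least
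$$\big(\rho^{\kappa\gamma h-dh'}/\Lambda\big)^{1/(2+\gamma)}.$$

- If $\mu<0$, the first rung gives at least $\Lambda^{-1/(2+\gamma)}=\Lambda^{-1/p}$.
- If $\mu>0$, the last rung shows that the length is at least $\rho^{h_J}+(\rho^{-\mu h_J}/\Lambda)^{1/(2+\gamma)}\ge\Lambda^{-1/p}$.
- If $\mu=0<d$, each rung gives at least $\rho^{-d(h'-h)/p}\Lambda^{-1/p}\gtrsim(h'-h)\Lambda^{-1/p}$. The length is then $\gtrsim\rho^{h_J}+h_J\Lambda^{-1/p}\gtrsim\Lambda^{-1/p}\log\Lambda$. ∎

*Proof of Corollary 3.* With $\rho=2^{-2/D}$, cells of depth $h$ have sides of order $\rho^{h/2}$. Hence $M_{k,h}\le\mathcal N_h(g_h)=O(1)$, and the instance has a profile $\omega_h(z)=O((1-z)\rho^{h/2})$.

The points within distance $\rho^{h/2}/(h+1)^2$ of the boundary of their depth-$h$ cell form a set of measure $O((h+1)^{-2})$. By the Borel–Cantelli lemma, for almost every $x^*$ there is $c>0$ such that, for all $h$, the distance from $x^*$ to the boundary of its depth-$h$ cell is at least $c\rho^{h/2}/(h+1)^2$.

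If $h<k$ and $M_{k,h}\ge1$, then some cell of depth $h+1$ that does not contain $x^*$ is $g_k$-optimal. It lies within distance $O(\rho^{k/2})$ of $x^*$, so
$$\rho^{h/2}=O\big((k+1)^2\rho^{k/2}\big).$$
This bound also holds for $h=k$.

Let $K$ be the largest integer with $\rho^{K(2+\gamma/2)}\ge(\log\Lambda)^{8+6\gamma}/\Lambda$, so that $K=O(\log\Lambda)$. For $k\le K$, take $1-z=\rho^{k/2}/\log^6\Lambda$. Then
$$R_k=O\left(\frac{\rho^k}{\log^4\Lambda}+\frac{\rho^{-k\gamma/4}(\log\Lambda)^{3\gamma}}{\sqrt\Lambda}\right)=O\left(\frac{\rho^k}{\log^4\Lambda}\right).$$
So (4) holds for large $\Lambda$, and Theorem 3 gives $S(\Lambda)=O(\rho^K)=\tilde O(\Lambda^{-1/(2+\gamma/2)})$. ∎
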